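\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\sln}{\succeq_{\operatorname{l.n.}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\QSC}{\mathrm{QSC}}
\newcommand{\QEC}{\mathrm{QEC}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Partial orders and contraction for\\ fully symmetric $q$-ary channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among binary input symmetric output channels with a given KL contraction coefficient, the erasure channel and the symmetric channel are the extremes of the less noisy order. We extend this comparison to channels with $q\geq3$ inputs that are invariant under a $3$-transitive group of input permutations. First, every such channel with KL contraction coefficient $\eta$ is less noisy than an explicit $q$-ary symmetric channel. That channel is optimal if $\eta\leq1/(q-1)$ or if $(q-1)\eta$ is an integer, and asymptotically optimal for fixed $\eta$ as $q\to\infty$. Second, we fix the $\chi^2$ contraction coefficient $s$ at the uniform input, which equals $\eta$ when $q=2$. For every $s$ we find the optimal erasure channel for all $q$, and the optimal symmetric channel for $q\geq7$. The latter is the one whose KL contraction coefficient equals $s$, a rule that fails for $3\leq q\leq6$. We also show that for $q\geq3$ and $0<\eta<1$ the class with KL contraction coefficient $\eta$ has no least element.
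\end{abstract}

\section{Introduction}\label{sec:intro}

The less noisy order~\cite{KM} allows one to replace a complicated channel by a simple one in bounds on mutual information, also over many channel uses. It is therefore useful to know which simple channels lie above and below a given one. For binary input symmetric output (BISO) channels $W$, the main theorem of Hirche and Shaya~\cite[Theorem III.1]{HS} answers this in terms of the KL contraction coefficient $\eta=\eta_{KL}(W)$:
\begin{align}\label{eq:binary}
\mathrm{BEC}(1-\eta)\sln W\sln \mathrm{BSC}\Big(\frac{1-\sqrt\eta}{2}\Big).
\end{align}
The same relation was obtained by Roozbehani and Polyanskiy~\cite[Lemma 2]{RP} in terms of the $\chi^2$-capacity, which equals $\eta$ for BISO channels. It has been refined and applied to reconstruction on trees and hypertrees~\cite{GRP,Gu}. Counterparts for the more capable order and its R\'enyi versions are due to Geng et al.~\cite{Geng} and Hirche~\cite{H}. All of these comparisons concern binary inputs.

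For larger alphabets, the first half of~\eqref{eq:binary} holds for every channel~\cite[Proposition 15]{PW}. Makur and Polyanskiy~\cite{MP} gave criteria for a $q$-ary symmetric channel to lie \emph{above} a given channel. Gu and Polyanskiy studied the contraction of $q$-ary symmetric channels~\cite{GP1}, and used channels invariant under all input permutations as the $q$-ary analogue of BISO channels~\cite{GP2}. We are not aware of an earlier extension of the second half of~\eqref{eq:binary} to such channels.

This work provides one, assuming invariance under a $3$-transitive group. Let $\QSC(\lambda)$ be the channel that keeps its input with probability $\lambda$ and otherwise outputs a uniform symbol. The parameter in~\eqref{eq:binary} has two different generalizations to $q\geq3$, and we treat both. Given the KL contraction coefficient $\eta$, Theorem~\ref{th:eta} shows that $W\sln\QSC(\lambda)$ for
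\begin{align}\label{eq:lambda}
\frac{\lambda^2}{1-\lambda}=\max\Big\{\frac{\eta}{q},\ \frac{(q-2)\,\eta}{q(q-1)(1-\eta)}\Big\}.
\end{align}
This is optimal for $\eta\leq1/(q-1)$ and at the multiples of $1/(q-1)$. For fixed $\eta$ it is of order $q^{-1/2}$, whereas degradation gives only order $q^{-1}$. Given the $\chi^2$ contraction coefficient $s$ at the uniform input, Theorem~\ref{th:s} gives bounds on both sides, which are optimal for every $s$ when $q\geq7$. The optimal symmetric channel remains undetermined between the multiples of $1/(q-1)$ above $1/(q-1)$ in the first theorem, and for part of the range of $s$ when $3\leq q\leq6$ in the second.

\section{Preliminaries}\label{sec:pre}

All alphabets are finite. The input alphabet is $\{1,\dots,q\}$, with $q\geq3$ unless stated otherwise, and $u$ is the uniform distribution on it. We write $Q[f]=\sum_xQ_xf_x$, and $\Var_Qf=Q[f^2]-Q[f]^2$. A channel $W_{Y|X}$ is \textit{less noisy} than $V_{Z|X}$, written $W\sln V$, if $I(U:Y)\geq I(U:Z)$ for all Markov chains $U-X-(Y,Z)$. The coefficient $\eta_{KL}(W)$ is the supremum of $D(W\circ P\|W\circ Q)/D(P\|Q)$ over input distributions with $0<D(P\|Q)<\infty$. The $q$-ary erasure channel with erasure probability $\varepsilon$ is $\QEC(\varepsilon)$. We use the following known facts.
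\begin{itemize}
\item[(F1)] $W\sln V$ if and only if $\chi^2(W\circ P\|W\circ Q)\geq\chi^2(V\circ P\|V\circ Q)$ for all $P$ and all strictly positive $Q$~\cite[Theorem 1, Proposition 8]{MP}.
\item[(F2)] $\eta_{KL}(W)$ equals the contraction coefficient of the $\chi^2$-divergence~\cite{CRS}. Moreover, $\QEC(1-c)\sln W$ if and only if $c\geq\eta_{KL}(W)$~\cite[Proposition 15]{PW}.
\item[(F3)] $\eta_{KL}(W)$ is the largest KL contraction coefficient of a restriction of $W$ to two inputs~\cite{OP}.
\item[(F4)] A BISO channel with rows $w,w'$ has $\eta_{KL}=\frac12\sum_y(w_y-w'_y)^2/(w_y+w'_y)$~\cite[Lemma II.2]{HS}.
\end{itemize}
For $-\frac1{q-1}\leq\lambda\leq1$, the channel $\QSC(\lambda)$ has transition probabilities $\lambda\,\mathbb{I}(y=x)+(1-\lambda)/q$. Thus
\begin{align}\label{eq:chiQSC}
\chi^2(\QSC(\lambda)\circ P\|\QSC(\lambda)\circ Q)=\lambda^2\sum_x\frac{(P_x-Q_x)^2}{\lambda Q_x+(1-\lambda)/q}.
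\end{align}

We describe a channel by the posterior vector $p=p(Y)$, where $p_x(y)=W(y|x)/\sum_{x'}W(y|x')$. The symbol $\E$ denotes expectation under the uniform input. We write $\E_x$ and $\E_Q$ when the input is $x$ or has distribution $Q$, so that $\E_x[\,\cdot\,]=q\,\E[p_x\,\cdot\,]$.

\begin{definition}
A channel is \emph{$q$-ary input symmetric output (QISO)} if the law of $p$ under the uniform input is invariant under a $3$-transitive group of coordinate permutations, that is, a group that can map any ordered triple of distinct inputs to any other.
\end{definition}

This includes the fully symmetric channels of~\cite{GP2}, for which the group consists of all permutations. For $q=2$ full symmetry gives the BISO channels, up to equivalence. Our main example is the \textit{list channel} $L_m$, $1\leq m\leq q$, whose output is a uniformly random set of $m$ inputs containing the true one. By $W^{\rho}$ we denote the channel that keeps the output of $W$ with probability $\rho$ and erases it otherwise. This operation multiplies all output $\chi^2$-divergences by $\rho$.

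For a probability vector $p$ we define, with $0/0=0$,
\begin{align}
\sigma(p)&=\frac{\sum_x(qp_x-1)^2}{q(q-1)},&
\tau(p)&=\frac{\sum_x(qp_x-1)^3}{q(q-1)(q-2)},\\
N(p)&=\sum_{x,x'}\frac{2p_xp_{x'}}{p_x+p_{x'}},&
h(p)&=\frac1{q-1}\sum_{x<x'}\frac{(p_x-p_{x'})^2}{p_x+p_{x'}}=\frac{q-N(p)}{q-1}.
\end{align}
Then $\sigma,h\in[0,1]$ and $N\in[1,q]$. For a channel we set $s(W)=\E\sigma$ and $t(W)=\E\tau$.

Our lower bounds come from unbiased estimators, through the argument behind the Chapman--Robbins bound~\cite{CR}.

\begin{lemma}\label{lem:est}
Let $Q,R$ be strictly positive input distributions and $c>0$. Suppose that for every $f$ with $u[f]=0$ there is a function $g$ of the output of $W$ with $\E_xg=f_x$ for all $x$ and $\E_Qg^2-Q[f]^2\leq c^{-1}\Var_Rf$. Then, for all $P$,
\begin{align}
\chi^2(W\circ P\|W\circ Q)\geq c\sum_x\frac{(P_x-Q_x)^2}{R_x}.
\end{align}
\end{lemma}
\begin{proof}
Let $T$ be the sum on the right, and let $f$ be $(P-Q)/R$ minus its mean under $u$. Then $\E_Pg-\E_Qg=T=\Var_Rf$. The Cauchy--Schwarz inequality gives $T^2\leq\chi^2(W\circ P\|W\circ Q)\,T/c$.
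\end{proof}

Call a map $\psi$ from probability vectors to $\mathbb{R}^q$ \textit{admissible} if it commutes with all coordinate permutations and $\sum_x\psi_x(p)=0$. Such maps give estimators whose first two moments are explicit.

\begin{lemma}\label{lem:mom}
Let $W$ be QISO, $\psi$ admissible, and $f\neq0$ with $u[f]=0$. Put $g=\sum_xf_x\psi_x(p)$, and $r=Q[f^2]/u[f^2]$ for an input distribution $Q$. Then $0\leq r\leq q-1$, $\E_xg=\theta f_x$ and $\E_Qg^2=u[f^2]M_r$, where
\begin{align}\label{eq:mom}
\theta=\frac{q}{q-1}\,\E\sum_xp_x\psi_x,\qquad
M_r=\frac{q}{(q-1)(q-2)}\,\E\sum_x\big(q-1-r+q(r-1)p_x\big)\psi_x^2 .
\end{align}
If $\psi=w(p)(p-u)$ for a symmetric function $w$, then
\begin{align}\label{eq:lin}
\theta=\E[w\sigma],\qquad M_r=\E\big[w^2(\sigma+(r-1)\tau)\big].
\end{align}
\end{lemma}
\begin{proof}
Cauchy--Schwarz applied to $f_x=-\sum_{i\neq x}f_i$ gives
\begin{align}\label{eq:sam}
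f_x^2\leq(q-1)\,u[f^2],
\end{align}
so $r\leq q-1$. By $3$-transitivity, $\E[p_x\psi_i]$ and $\E[p_x\psi_i\psi_j]$ depend only on which indices coincide. Since $\sum_i\psi_i=0$, we have $\E[p_x\psi_i]=-\E[p_x\psi_x]/(q-1)$ for $i\neq x$. This gives $\E_xg=\theta f_x$.

Using $\sum_if_i=0$, we also get $\E_xg^2=A\,u[f^2]+Bf_x^2$ with $A,B$ independent of $x$ and $f$. Average this identity over $x$ and sum it over an orthonormal basis of $\{f:u[f]=0\}$. Separately, apply it to $f=\delta_x-u$, where $\delta_x$ is the point mass at $x$. The two results are
\begin{align}
\E\sum_x\psi_x^2=\frac{q-1}{q}(A+B),\qquad \E\sum_xp_x\psi_x^2=\frac{q-1}{q^2}\big(A+(q-1)B\big).
\end{align}
They show that the affine functions $A+Br$ and $M_r$ agree at $r=1$ and $r=q-1$, hence everywhere. Finally, \eqref{eq:lin} follows from $\sum_x(p_x-\frac1q)^2=\frac{q-1}{q}\sigma$ and $\sum_xqp_x(p_x-\frac1q)^2=\frac{q-1}{q}(\sigma+(q-2)\tau)$.
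\end{proof}

\begin{lemma}\label{lem:closed}
For a QISO channel $W$ we have $\eta_{KL}(W)=\E h$ and $\chi^2(W\circ P\|W\circ u)=s(W)\,\chi^2(P\|u)$ for all $P$.
\end{lemma}
\begin{proof}
The law of $(p_x,p_{x'})$ is the same for all $x\neq x'$ and is invariant under swapping the entries. Hence all restrictions of $W$ to two inputs are equivalent to one BISO channel. By (F4) its coefficient is $\frac q2\E[(p_1-p_2)^2/(p_1+p_2)]=\E h$, and (F3) gives the first claim. For the second, let $f=P-u$. Then $\chi^2(W\circ P\|W\circ u)=q^2\,\E(\sum_xf_xp_x)^2=q^2u[f^2]\,s(W)$, by~\eqref{eq:lin} with $w=1$ and $r=1$.
\end{proof}

Thus $s(W)$ is the $\chi^2$ contraction coefficient at the uniform input. For $q=2$ one has $h=\sigma$, so the two coefficients coincide. For $\lambda\geq0$ the lemma recovers the formula~\cite{GP1}
\begin{align}\label{eq:etaQSC}
\eta_{KL}(\QSC(\lambda))=\frac{q\lambda^2}{(q-2)\lambda+2}.
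\end{align}
The erasure channel $\QEC(1-c)$ has $\eta_{KL}=s=c$. The posterior of $L_m$ is uniform on $m$ inputs, so its parameters $\eta_{KL},s,t$ are given by
\begin{align}
\eta_m=\frac{q-m}{q-1},\qquad s_m=\frac{\eta_m}{m},\qquad s_m-t_m=\frac{q-1}{q-2}\,s_m(1-s_m).
\end{align}
Let $\varphi$ and $\kappa$ be the piecewise linear functions on $[0,1]$ with nodes $0=s_q<\dots<s_1=1$ and values
\begin{align}
\varphi(s_m)=\eta_m,\qquad\kappa(s_m)=s_m-t_m .
\end{align}
They interpolate the concave functions $qs/(1+(q-1)s)$ and $\frac{q-1}{q-2}s(1-s)$. They are therefore concave, and lie below these functions and below the extensions of their own segments. In particular,
\begin{align}\label{eq:pl}
\varphi(s)\leq\min\Big\{\frac{qs}{1+(q-1)s},\,(q-1)s\Big\},\qquad
\kappa(s)\leq\min\Big\{\frac{q-1}{q-2}s(1-s),\,\frac{qs}{q-1},\,\frac{1-s}{2}\Big\}.
\end{align}

The next lemma shows that list channels are extremal for these parameters. The bound by $\kappa$, and the idea of moving two coordinates at a time, go back to Bollob\'as~\cite{B}; see~\cite{HT} for a related extremality of uniform distributions. The bound on $|\tau|$ is the skewness inequality of Wilkins~\cite{Wi}.

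\begin{lemma}\label{lem:list}
Let $F=\alpha\sigma+\beta\tau+\gamma h$ with $\alpha,\beta\in\mathbb{R}$ and $\gamma\geq0$. Then $F$ attains its maximum at the uniform distribution on some subset. If $\gamma>0$, no vector of full support other than $u$ is a maximizer. Moreover, for every $p$,
\begin{align}\label{eq:point}
h\leq\varphi(\sigma),\qquad\sigma-\tau\leq\kappa(\sigma),\qquad|\tau|\leq\sigma^{3/2}.
\end{align}
\end{lemma}
\begin{proof}
Vary two coordinates $a,b$ with fixed sum $z>0$, and use $v=ab\in[0,z^2/4]$ as the parameter. Both $\sigma$ and $\tau$ are affine in $v$. The terms of $N$ that change are $4v/z$ and, for each other coordinate $c>0$,
\begin{align}
\frac{4ac}{a+c}+\frac{4bc}{b+c}=8c-\frac{4c^2(z+2c)}{v+cz+c^2}.
\end{align}
Hence $F$ is convex in $v$, and strictly convex if $\gamma>0$ and a third coordinate is positive. If $a$ and $b$ are positive and different, $v$ is an interior point of its range. At a maximizer this forces $F$ to be constant in $v$, and $v=0$ gives a maximizer with smaller support. A maximizer of minimal support is thus uniform on its support, and strict convexity gives the second claim.

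If $\ell$ is the affine extension of a segment of $\varphi$, then $h\leq\ell(\sigma)$ holds for all uniform distributions on subsets, and therefore for all $p$. Minimizing over $\ell$ gives $h\leq\varphi(\sigma)$. The same argument applies to $\kappa$.

Finally, let $\xi_x=qp_x-1$. By~\eqref{eq:sam}, $|\xi_x|\leq(q-1)\sqrt\sigma$, so
\begin{align}
0\leq\sum_x(\sqrt\sigma\pm\xi_x)^2\big((q-1)\sqrt\sigma\mp\xi_x\big)=q(q-1)(q-2)(\sigma^{3/2}\mp\tau),
\end{align}
which is the last inequality.
\end{proof}

List channels also limit what can be proved.

\begin{lemma}\label{lem:test}
Let $2\leq m\leq q-1$ and $0\leq\lambda<1$. If $L_m^\rho\sln\QSC(\lambda)$, then
\begin{align}
\frac{\lambda^2}{1-\lambda}\leq\rho\,\frac{(q-2)\eta_m}{q(m-1)}=\rho\,\frac{s_m^2}{\kappa(s_m)}.
\end{align}
\end{lemma}
\begin{proof}
In (F1), take $Q_1=Q_2=\varepsilon$ with the other entries equal, and $P=Q+\varepsilon(\delta_1-\delta_2)$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$. By~\eqref{eq:chiQSC} the limit for $\QSC(\lambda)$ is $2q\lambda^2/(1-\lambda)$. For $L_m$, only the $2\binom{q-2}{m-1}$ lists containing exactly one of the inputs $1,2$ contribute. Each contributes $\binom{q-1}{m-1}^{-1}\frac{q-2}{m-1}$ in the limit, for a total of $2\eta_m(q-2)/(m-1)$.
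\end{proof}

We consider three classes of QISO channels with $q$ inputs:
\begin{align}
\cC_\eta=\{W\mid\eta_{KL}(W)=\eta\},\qquad
\cC_s=\{W\mid s(W)=s\},\qquad
\cC_{s,t}=\{W\in\cC_s\mid t(W)=t\}.
\end{align}
The values $0$ and $1$ of $\eta$ or $s$ correspond to useless and noiseless channels, and we exclude them.

\section{Main Results}\label{sec:main}

We begin with the KL contraction coefficient.

\begin{theorem}\label{th:eta}
Let $q\geq3$ and $0<\eta<1$, and let $\lambda\in(0,1)$ solve~\eqref{eq:lambda}. Every QISO channel $W\in\cC_\eta$ satisfies
\begin{align}
\QEC(1-\eta)\sln W\sln\QSC(\lambda).
\end{align}
Conversely, let $\eta^+$ be the smallest multiple of $1/(q-1)$ with $\eta^+\geq\eta$, and assume $\eta^+<1$. If $0\leq\lambda'<1$ and $W\sln\QSC(\lambda')$ for all $W\in\cC_\eta$, then
\begin{align}\label{eq:conv}
\frac{\lambda'^2}{1-\lambda'}\leq\frac{(q-2)\,\eta}{q(q-1)(1-\eta^+)}.
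\end{align}
In particular, $\lambda$ is the largest possible parameter if $\eta\leq1/(q-1)$ or $(q-1)\eta$ is an integer. For fixed $\eta$ and $q\to\infty$, both $\lambda$ and the largest possible parameter are asymptotic to $\sqrt{\eta/((1-\eta)q)}$.
\end{theorem}

The proof uses two estimators. One is a rescaled posterior mean. The other, given by the following lemma, limits the influence of the large coordinates of the posterior.

\begin{lemma}\label{lem:nonlin}
For each $\Gamma\geq0$ there is an admissible $\psi$ such that for every $p$, with $a=qp$ and $n=N(p)/q$,
\begin{align}\label{eq:nonlin}
2u[a\psi]-u[(\Gamma+a)\psi^2]\geq\frac{1-n}{\min\{1+\Gamma,\ \frac54+\Gamma n\}}.
\end{align}
\end{lemma}
\begin{proof}
We prove the bound with the denominator $1-n+\max\{n,\sqrt{\Gamma n},\Gamma n\}$. This suffices, because the maximum is at most $n+\Gamma$, and $\sqrt{\Gamma n}\leq\frac14+\Gamma n$. The new denominator is constant for $\Gamma\leq n$, while the left side of~\eqref{eq:nonlin} is nonincreasing in $\Gamma$ for fixed $\psi$. Replacing $\Gamma$ by $\max\{\Gamma,n\}$, which is a symmetric function of $p$, we may assume $\Gamma\geq n>0$.

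For $c>0$ let $S(c)=u[a/(a+c)]\in(0,1)$, and choose
\begin{align}
\psi_x=1-\frac{k}{\Gamma+a_x},\qquad k=\frac{\Gamma}{1-S(\Gamma)}.
\end{align}
Then $u[\psi]=0$ and $u[(\Gamma+a)\psi^2]=u[(\Gamma+a-k)\psi]=u[a\psi]=1-kS(\Gamma)$. So the left side of~\eqref{eq:nonlin} equals
\begin{align}
H=1-\frac{\Gamma}{1/S(\Gamma)-1}.
\end{align}
The kernel $K(b,c)=2bc/(b+c)=2\int_0^\infty be^{-bv}\,ce^{-cv}\,dv$ is positive semidefinite on $[0,\infty)$. Also $q^{-2}\sum_{x,x'}K(a_x,a_{x'})=n$, $q^{-1}\sum_xK(a_x,c)=2cS(c)$ and $K(c,c)=c$. Cauchy--Schwarz gives $(2cS(c))^2\leq nc$, that is,
\begin{align}\label{eq:S}
1/S(c)\geq2\sqrt{c/n}.
\end{align}

If $n\leq\Gamma\leq1/n$, put $w=\sqrt{\Gamma n}\in[n,1]$. By~\eqref{eq:S},
\begin{align}
H\geq1-\frac{w^2}{2w-n}\geq\frac{1-n}{1-n+w},
\end{align}
where the second inequality is equivalent to $(w-1)(w-n)\leq0$.

Now let $\Gamma\geq1/n$. The derivative of $1/S(c)-c$ is $u[a/(a+c)^2]/S(c)^2-1$, which is nonnegative by Cauchy--Schwarz and $u[a]=1$. Using~\eqref{eq:S} at $c=1/n$, we obtain $1/S(\Gamma)\geq\Gamma+1/n$. Hence $H\geq(1-n)/(1-n+\Gamma n)$.
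\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eta}]
The erasure bound is (F2). For the other bound, it suffices to find for each $r\in[0,q-1]$ an admissible $\psi$ with $\theta>0$ and
\begin{align}\label{eq:goal}
\frac{M_r}{\theta^2}\leq\frac{1-\lambda+\lambda r}{\lambda^2}.
\end{align}
Indeed, given $Q$ and $f\neq0$ with $u[f]=0$, take $r=Q[f^2]/u[f^2]$, $g=\theta^{-1}\sum_xf_x\psi_x$ and $R=\lambda Q+(1-\lambda)u$. By Lemma~\ref{lem:mom}, $\E_xg=f_x$ and $\E_Qg^2\leq R[f^2]/\lambda^2$. Since $R[f]=\lambda Q[f]$, Lemma~\ref{lem:est} applies with $c=\lambda^2$. The claim then follows from~\eqref{eq:chiQSC} and (F1).

Let $m=\E N=q-(q-1)\eta$, which need not be an integer, and $C=q(q-1)/(q-2)$. By~\eqref{eq:lambda} and $C\geq q$,
\begin{align}\label{eq:lamfacts}
\frac{1-\lambda}{\lambda^2}=\frac{\min\{q,\,C(1-\eta)\}}{\eta},\qquad
\frac1{\lambda^2}=\frac{1-\lambda}{\lambda^2}+\frac1\lambda\geq\frac{q(1-\eta)}{\eta}+1=\frac m\eta .
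\end{align}

\emph{Case 1: $r\leq1$.} Take $\psi=(h/\sigma)(p-u)$, with $\psi(u)=0$. By~\eqref{eq:lin}, $\theta=\E h=\eta$. For $p\neq u$, \eqref{eq:pl} and~\eqref{eq:point} give $h/\sigma\leq\min\{N,q-1\}$ and, since $N-h=q(1-h)$,
\begin{align}
\frac{\sigma-\tau}{\sigma^2}\leq\min\Big\{\frac{q}{(q-1)\sigma},\ \frac{q-1}{q-2}\Big(\frac1\sigma-1\Big)\Big\}\leq\frac{\min\{q,\,C(1-h)\}}{h}.
\end{align}
Write $v=\E h^2-\eta^2\geq0$. It follows that
\begin{align}
M_0&\leq\min\{q\eta,\ C\,\E[h(1-h)]\}\leq\eta\min\{q,\,C(1-\eta)\},\\
M_1&=\E[h^2/\sigma]\leq\E[hN]=\eta m-(q-1)v.\label{eq:M1}
\end{align}
By~\eqref{eq:lamfacts}, inequality~\eqref{eq:goal} holds at $r=0$ and $r=1$. Both sides are affine in $r$, so it holds on $[0,1]$.

\emph{Case 2: $r>1$ and $m\leq q/2$.} We keep the same $\psi$ and compare slopes in $r$. By $\tau\leq\sigma^{3/2}$, Cauchy--Schwarz and~\eqref{eq:M1}, the slope of $M_r$ is
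\begin{align}
\E[h^2\tau/\sigma^2]\leq\E[h^2/\sqrt\sigma]\leq\sqrt{(\eta^2+v)(\eta m-(q-1)v)}\leq\sqrt{\eta^3m}.
\end{align}
The last step uses $m\leq q-m=(q-1)\eta$. The left side of~\eqref{eq:goal} thus has slope at most $\sqrt{m/\eta}\leq1/\lambda$, which is the slope of the right side. So~\eqref{eq:goal} extends from $r=1$ to $r>1$.

\emph{Case 3: $r>1$ and $m>q/2$.} Put $\Gamma=(q-1-r)/(r-1)$, so that $r-1=(q-2)/(\Gamma+1)$, and take $\psi$ from Lemma~\ref{lem:nonlin}. With $A=\E\,u[a\psi]$ and $B=\E\,u[(\Gamma+a)\psi^2]$, Equation~\eqref{eq:mom} reads
\begin{align}
\theta=\frac{qA}{q-1},\qquad M_r=\frac{q^2B}{(q-1)(\Gamma+1)}.
\end{align}
If $2A-B\geq H$ for some $H>0$, then $A>0$ and $B\leq2A-H\leq A^2/H$. Hence~\eqref{eq:goal} follows once we find such an $H$ with
\begin{align}\label{eq:goal2}
\frac{(q-1)\lambda^2}{H}\leq\Gamma+1+(q-2)\lambda .
\end{align}
Note that $\E n=m/q$ and $\E[1-n]=(q-1)\eta/q$.

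If $m\geq q-1$, then $\lambda^2/(1-\lambda)=\eta/q$. By~\eqref{eq:nonlin} we may take $H=(q-1)\eta/(q(1+\Gamma))$. The left side of~\eqref{eq:goal2} is then $(1-\lambda)(1+\Gamma)$, and~\eqref{eq:goal2} holds.

If $q/2<m<q-1$, then $\lambda^2/(1-\lambda)=(q-2)\eta/(q(m-1))$. The function $n\mapsto(1-n)/(\frac54+\Gamma n)$ is convex, so by~\eqref{eq:nonlin} and Jensen's inequality we may take for $H$ its value at $m/q$. The left side of~\eqref{eq:goal2} becomes $\Gamma\lambda^2m/\eta+\frac54q\lambda^2/\eta$. The first term is at most $\Gamma$ by~\eqref{eq:lamfacts}. It remains to show that
\begin{align}
\frac{\eta\,(1+(q-2)\lambda)}{q\lambda^2}=\frac{m-1}{q-2}+\frac{q-m}{q\lambda}\geq\frac54 .
\end{align}
The first summand is at least $\frac12$. The second is at least $1$, because by monotonicity of $\lambda^2/(1-\lambda)$ the inequality $\lambda\leq(q-m)/q$ is equivalent to
\begin{align}
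0\leq(q-1)(q-m)(m-1)-(q-2)m=(q-1-m)\big((q-1)m-q\big),
\end{align}
and both factors are nonnegative. This proves~\eqref{eq:goal} in all cases.

For the converse, write $\eta^+=\eta_j$ with an integer $2\leq j\leq q-1$, and let $\rho=\eta/\eta^+$. Then $L_j^\rho\in\cC_\eta$ and $j-1=(q-1)(1-\eta^+)$, so Lemma~\ref{lem:test} gives~\eqref{eq:conv}. The right sides of~\eqref{eq:lambda} and~\eqref{eq:conv} agree if $\eta^+=\eta$ or $\eta^+=1/(q-1)$. For fixed $\eta$ both are asymptotic to $\eta/((1-\eta)q)$.
\end{proof}

\begin{remark}
The theorem cannot be obtained by degradation. The probability of guessing a uniform input from the output of $L_j^\rho$ is $\rho/j+(1-\rho)/q$. So this channel can be degraded into $\QSC(\lambda)$ only if $\lambda\leq\rho s_j=\eta/j$, which for $\eta_j=\eta^+$ is asymptotic to $\eta/((1-\eta)q)$. Theorem~\ref{th:eta} reaches the square root of this value. For $q=101$ and $\eta=\frac12$, the two numbers are about $0.0098$ and $0.094$.
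\end{remark}

We turn to the $\chi^2$ coefficient. The main tool is a lower bound that is exact at the uniform input. It also identifies a least element of $\cC_{s,t}$ when $|t|$ is large enough.

\begin{proposition}\label{prop:tangent}
Let $W\in\cC_{s,t}$ with $s>0$, and put $\mu=t/s$. Then $-\frac1{q-1}\leq\mu\leq1$, and for all $P$ and all strictly positive $Q$,
\begin{align}\label{eq:tangent}
\chi^2(W\circ P\|W\circ Q)\geq s\sum_x\frac{(P_x-Q_x)^2}{\mu Q_x+(1-\mu)/q}.
\end{align}
If $t^2\geq s^3$, then the erased symmetric channel $\QSC(\mu)^\rho$ with $\rho=s^3/t^2$ belongs to $\cC_{s,t}$, and every member of $\cC_{s,t}$ is less noisy than it.
\end{proposition}
\begin{proof}
By~\eqref{eq:pl} and~\eqref{eq:point} we have $-\sigma/(q-1)\leq\tau\leq\sigma$, which gives the range of $\mu$. In particular $R=\mu Q+(1-\mu)u$ is a strictly positive distribution. Given $f$ with $u[f]=0$, let
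\begin{align}
g=\frac1s\sum_xf_xp_x+Q[f]\Big(1-\frac{\sigma(p)}{s}\Big).
\end{align}
By symmetry the law of $\sigma(p)$ does not depend on the input. Together with~\eqref{eq:lin}, this gives $\E_xg=f_x$. Put $D=\E\sigma^2/s^2-1$. Under $\E_Q$, the first summand of $g$ has second moment $R[f^2]/s$, by~\eqref{eq:lin} with $w=1/s$. The second summand has second moment $D\,Q[f]^2$. Their product has expectation $-D\,Q[f]^2$, by the formula for $\theta$ with $w=(1-\sigma/s)/s$. Hence
\begin{align}
\E_Qg^2-Q[f]^2=\frac{R[f^2]}{s}-\frac{\E\sigma^2}{s^2}\,Q[f]^2.
\end{align}
Now $t^2\leq(\E\sigma^{3/2})^2\leq s\,\E\sigma^2$, so $\E\sigma^2/s^2\geq\mu^2/s$. As $R[f]=\mu Q[f]$, the right side is at most $s^{-1}\Var_Rf$. Lemma~\ref{lem:est} gives~\eqref{eq:tangent}.

The channel $\QSC(\mu)^\rho$ has parameters $\rho\mu^2=s$ and $\rho\mu^3=t$, and by~\eqref{eq:chiQSC} it attains equality in~\eqref{eq:tangent}. The last claim follows from (F1).
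\end{proof}

\begin{theorem}\label{th:s}
Let $q\geq3$ and $0<s<1$, and let $\lambda\in(0,1)$ be the largest number with
\begin{align}\label{eq:two}
\frac{q\lambda^2}{(q-2)\lambda+2}\leq s\qquad\text{and}\qquad\frac{\lambda^2}{1-\lambda}\leq\frac{s^2}{\kappa(s)}.
\end{align}
Every QISO channel $W\in\cC_s$ satisfies
\begin{align}\label{eq:sand}
\QEC(1-\varphi(s))\sln W\sln\QSC(\lambda).
\end{align}
As bounds for the whole class $\cC_s$, these have the following properties.
\begin{enumerate}
\item For all $q$ and $s$, the value $\varphi(s)$ cannot be decreased.
\item For $q\geq7$ and all $s$, the value $\lambda$ is determined by $\eta_{KL}(\QSC(\lambda))=s$ and cannot be increased.
\item For $3\leq q\leq6$, the value $\lambda$ cannot be increased if the first condition in~\eqref{eq:two} is tight, if $s\leq(q-1)^{-2}$, or if $s$ is one of the $s_m$. At $s=s_2$ the first condition is not tight, so the rule in 2) fails for these $q$.
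\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:point} and Jensen's inequality, $\eta_{KL}(W)\leq\varphi(s)$ and $s-t\leq\kappa(s)$, where $t=t(W)$. The first bound is attained by the channel that chooses at random between two consecutive list channels, with the weights that give the parameter $s$. By (F2), this proves the erasure bound and 1).

For the other bound let $\mu=t/s$. If $\mu\geq\lambda$, then $\QSC(\lambda)=\QSC(\lambda/\mu)\circ\QSC(\mu)$. By (F2), \eqref{eq:chiQSC} and~\eqref{eq:etaQSC},
\begin{align}
\chi^2(\QSC(\lambda)\circ P\|\QSC(\lambda)\circ Q)\leq\frac{q\lambda^2}{(q-2)\lambda/\mu+2}\sum_x\frac{(P_x-Q_x)^2}{\mu Q_x+(1-\mu)/q}.
\end{align}
Since $\mu\leq1$, the prefactor is at most $s$, and~\eqref{eq:tangent} gives $W\sln\QSC(\lambda)$.

If $\mu<\lambda$, we compare~\eqref{eq:tangent} and~\eqref{eq:chiQSC} term by term. We need
\begin{align}
\frac{\mu Q_x+(1-\mu)/q}{s}\leq\frac{\lambda Q_x+(1-\lambda)/q}{\lambda^2},
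\end{align}
and it suffices to check $Q_x=0$ and $Q_x=1$. The first case holds because $(1-\mu)/s=(s-t)/s^2\leq\kappa(s)/s^2\leq(1-\lambda)/\lambda^2$. The second holds because $0\leq1+(q-1)\mu\leq1+(q-1)\lambda$ and $\lambda^2\leq s$. This proves~\eqref{eq:sand}.

The first condition in~\eqref{eq:two} is necessary for a bound on all of $\cC_s$, by (F2) and $\QEC(1-s)\in\cC_s$. By Lemma~\ref{lem:test} with $\rho=1$, the second condition is necessary when $s=s_m$. It is also necessary when $s=\rho s_{q-1}\leq(q-1)^{-2}$, by the same lemma for $L_{q-1}^\rho$, since $\kappa(\rho s_{q-1})=\rho\,\kappa(s_{q-1})$.

It remains to decide when the first condition implies the second. Let $\lambda_0$ satisfy the first with equality, and put $z=q\lambda_0$. Then $(1-s)/s=(1-\lambda_0)(z+2)/(q\lambda_0^2)$, so the second condition for $\lambda_0$ reads $\kappa(s)\leq qs(1-s)/(z+2)$. By the first and third bounds on $\kappa$ in~\eqref{eq:pl}, it follows from either of
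\begin{align}\label{eq:z}
z\leq z_0:=q-3-\frac1{q-1}\qquad\text{or}\qquad G(z):=\Big(1+\frac2z\Big)\Big(1-\frac2q+\frac2z\Big)\leq2 .
\end{align}
The function $G$ is decreasing for $z>0$. For $q=7$ we have $z_0=23/6$ and $G(z_0)=995/529<2$. For $q\geq8$ we have $z_0\geq34/7$ and $G(z_0)\leq(24/17)^2<2$. Thus one of the two alternatives always holds for $q\geq7$, which proves 2).

At $s=s_2$, both bounds on $\kappa$ used here are equalities. The second condition for $\lambda_0$ then forces both statements in~\eqref{eq:z}. This is impossible for $q=3$, where $z_0<0$. For $4\leq q\leq6$ we have $z_0\leq14/5$, so $z\leq z_0$ implies $G(z)\geq\frac{12}{7}\cdot\frac{17}{14}>2$, and it is again impossible. This completes 3).
\end{proof}

\begin{remark}
For $q=2$ we have $\varphi(s)=s=\eta_{KL}(W)$, and the rule in 2) gives $\lambda=\sqrt s$. The resulting statement is~\eqref{eq:binary}. Hence the implication ``$s(W)\geq\eta_{KL}(\QSC(\lambda))\Rightarrow W\sln\QSC(\lambda)$'' holds for all fully symmetric $W$ and all $\lambda\in[0,1]$ exactly when $q=2$ or $q\geq7$.
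\end{remark}

\section{Extendability to general $q$-ary channels}\label{sec:ext}

In~\eqref{eq:binary}, the BSC belongs to the class that it bounds. This feature is lost as soon as $q\geq3$, whichever channel one puts in place of the BSC.

\begin{proposition}\label{prop:nomin}
For $q\geq3$ and $0<\eta<1$, there is no $V\in\cC_\eta$ with $W\sln V$ for all $W\in\cC_\eta$.
\end{proposition}
\begin{proof}
Suppose $V$ exists. The class contains $\QSC(\lambda)$ for some $0<\lambda<1$. By (F1) and~\eqref{eq:chiQSC}, the output $\chi^2$-divergences of $V$ are uniformly bounded. So the rows of $V$ have a common support, and all its posteriors have full support.

The class also contains a mixture $W$ of two consecutive list channels. Let $\ell$ be the affine extension of the corresponding segment of $\varphi$, which is increasing. By (F1) at $Q=u$ we have $s(V)\leq s(W)$. Taking expectations for $V$,
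\begin{align}
\eta=\E h\leq\ell(s(V))\leq\ell(s(W))=\eta .
\end{align}
Hence every posterior of $V$ maximizes $h-\ell(\sigma)$. By Lemma~\ref{lem:list} it equals $u$, which contradicts $\eta>0$.
\end{proof}

The symmetry assumption cannot be weakened to the usual additive symmetry.

\begin{example}
Let the input be a pair of bits, and let the channel add uniform noise to the second bit only. This additive noise channel has $\eta_{KL}=1$. Two of its rows coincide, so it is not less noisy than $\QSC(\lambda)$ for any $\lambda>0$.
\end{example}

Every channel can, however, be made QISO by a random relabeling of its inputs.

\begin{proposition}\label{prop:general}
Let $W$ be any channel with $q\geq3$ inputs and let $\mathcal G$ be a $3$-transitive group of input permutations. The channel $\widetilde W(y,\pi|x)=W(y|\pi(x))/|\mathcal G|$, $\pi\in\mathcal G$, is QISO, with
\begin{align}
\eta_{KL}(\widetilde W)=\frac{1}{q(q-1)}\sum_{x<x'}\sum_y\frac{(W(y|x)-W(y|x'))^2}{W(y|x)+W(y|x')},\qquad
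s(\widetilde W)=\frac{\chi^2(P_{XY}\|P_XP_Y)}{q-1},
\end{align}
where $P_{XY}$ is the joint distribution for $W$ with uniform input.
\end{proposition}
\begin{proof}
The posterior of $\widetilde W$ is that of $W$ with an independent uniform element of $\mathcal G$ applied to its coordinates. Its law is $\mathcal G$-invariant, and $\E h$ and $\E\sigma$ are the same as for $W$. The formulas are these two expectations written out, and Lemma~\ref{lem:closed} applies.
\end{proof}

Theorems~\ref{th:eta} and~\ref{th:s} therefore bound the mutual information $I(U:Y)$ of an arbitrary channel, averaged over relabelings. When $q=2^k\geq4$, affine relabelings of $\mathbb{F}_2^k$ suffice, since they form a $3$-transitive group.

\section{Applications}\label{sec:app}

\subsection{Wiretap channels}

The secrecy capacity with main channel $V_{Y|X}$ and eavesdropper $W_{Z|X}$ is $C_{\mathrm{sec}}(V,W)=\max_{P_{UX}}\big(I(U:Y)-I(U:Z)\big)$~\cite{CK}. It vanishes exactly when $W\sln V$. For $q\geq7$, $0<s<1$ and $\lambda\in[0,1]$, Theorem~\ref{th:s} thus gives the threshold
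\begin{align}
C_{\mathrm{sec}}(\QSC(\lambda),W)=0\ \text{ for all }W\in\cC_s\quad\Longleftrightarrow\quad\frac{q\lambda^2}{(q-2)\lambda+2}\leq s .
\end{align}

With the roles exchanged, we obtain the $q$-ary version of a formula in~\cite{HS}, by the argument of van Dijk~\cite{vD}. Let the main channel $W$ be QISO, and let $\lambda$ be given by either theorem. Since $W\sln\QSC(\lambda)$, the choice $U=X$ is optimal and $I(X:Y)-I(X:Z)$ is concave in $P_X$. By symmetry the uniform input maximizes this difference and both of its terms. Writing $C$ for capacity,
\begin{align}
C_{\mathrm{sec}}(W,\QSC(\lambda))=C(W)-C(\QSC(\lambda)).
\end{align}

\subsection{Many channel uses}

The less noisy order is preserved under products~\cite[Proposition 16]{PW}. Let $W_1,\dots,W_n$ be QISO channels, and let $\lambda_i$ be the parameter that either theorem assigns to $W_i$. Let $Y^n$ and $Z^n$ be the outputs of $W_1\otimes\dots\otimes W_n$ and $\QSC(\lambda_1)\otimes\dots\otimes\QSC(\lambda_n)$. Then
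\begin{align}
I(U:Y^n)\geq I(U:Z^n)
\end{align}
for every joint distribution of $(U,X^n)$. In particular, for every code, the equivocation of the message over the channels $W_i$ is at most its equivocation over $q$-ary symmetric channels determined by the contraction coefficients alone.

\begin{thebibliography}{99}

\bibitem{KM} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}, North-Holland, 1977, pp.~411--423.

\bibitem{HS} C.~Hirche and O.~Shaya, ``Partial orders and contraction for BISO channels,'' in \emph{Proc. IEEE ISIT}, 2025. arXiv:2504.16726.

\bibitem{RP} H.~Roozbehani and Y.~Polyanskiy, ``Low density majority codes and the problem of graceful degradation,'' arXiv:1911.12263, 2019.

\bibitem{GRP} Y.~Gu, H.~Roozbehani, and Y.~Polyanskiy, ``Broadcasting on trees near criticality,'' arXiv:2005.07801, 2020.

\bibitem{Gu} Y.~Gu, ``Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet,'' arXiv:2606.21699, 2026.

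\bibitem{Geng} Y.~Geng, C.~Nair, S.~Shamai, and Z.~V. Wang, ``On broadcast channels with binary inputs and symmetric outputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~6980--6989, 2013.

\bibitem{H} C.~Hirche, ``R\'enyi partial orders for BISO channels,'' arXiv:2508.19951, 2025.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}, Springer, 2017, pp.~211--249.

\bibitem{MP} A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, pp.~5704--5725, 2018.

\bibitem{GP1} Y.~Gu and Y.~Polyanskiy, ``Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems,'' \emph{Commun. Math. Phys.}, vol.~404, 2023.

\bibitem{GP2} Y.~Gu and Y.~Polyanskiy, ``Uniqueness of BP fixed point for the Potts model and applications to community detection,'' in \emph{Proc. Conference on Learning Theory}, 2023.

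\bibitem{CRS} M.-D. Choi, M.~B. Ruskai, and E.~Seneta, ``Equivalence of certain entropy contraction coefficients,'' \emph{Linear Algebra Appl.}, vol.~208/209, pp.~29--36, 1994.

\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~3, pp.~1480--1481, 2022.

\bibitem{CR} D.~G. Chapman and H.~Robbins, ``Minimum variance estimation without regularity assumptions,'' \emph{Ann. Math. Statist.}, vol.~22, pp.~581--586, 1951.

\bibitem{B} B.~Bollob\'as, ``On complete subgraphs of different orders,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~79, pp.~19--24, 1976.

\bibitem{HT} P.~Harremo\"es and F.~Tops{\o}e, ``Inequalities between entropy and index of coincidence derived from information diagrams,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~7, pp.~2944--2960, 2001.

\bibitem{Wi} J.~E. Wilkins, ``A note on skewness and kurtosis,'' \emph{Ann. Math. Statist.}, vol.~15, pp.~333--335, 1944.

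\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.

\bibitem{vD} M.~van Dijk, ``On a special class of broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, pp.~712--714, 1997.

\end{thebibliography}

\end{document}
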